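# The sum of the extreme eigenvalues of a sparse graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ujvári proved that a graph with $n$ vertices and at least one edge has stability number at most $n-1-\sigma$, where $\sigma$ is the sum of the largest and the smallest adjacency eigenvalue. We ask how large $\sigma$ can be in a sparse graph. Its maximum over the planar graphs with $n$ vertices is $(c+o(1))n^{1/4}/\log n$, with an explicit constant $c=2.9749\ldots$. The same formula, with another explicit constant, holds for $d$-degenerate graphs for each fixed $d\ge2$. On a proper minor-closed class the maximum is either bounded or of order at least $n^{1/6}$, and we characterize the bounded case.

**Keywords:** spectral bound, least eigenvalue, planar graph, degeneracy

## 1 Introduction

Hoffman's bound for the chromatic number uses the ratio of the largest eigenvalue $\Lambda_G$ and the smallest eigenvalue $\lambda_G$ of the adjacency matrix of a graph $G$. Its counterpart for the stability number, due to Ujvári [15], uses their sum: if $G$ has $n$ vertices and at least one edge, then
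$$\alpha(G)\le\iota_2(G):=n-1-\sigma(G),\qquad \sigma(G):=\Lambda_G+\lambda_G .$$
The sum is nonnegative, and vanishes on bipartite graphs. For triangle-free graphs it was studied by Brandt [3] and Csikvári [6], and the sharp bound $7n/50$ was recently obtained by Cai, Chen and Zhang [4]. For higher odd girth see [1], [16]. In all these classes the maximum is linear in $n$.

In this paper we determine how much $\iota_2$ can improve on the trivial bound $n-1$ when the graph is sparse. For planar graphs, the maximum of $\Lambda_G$ was found by Tait and Tobin [14] for large $n$, and the maximum of $\Lambda_G-\lambda_G$ was studied in [10]. For the sum we know of no earlier estimate of smaller order than the trivial $\sigma(G)\le\Lambda_G=O(\sqrt n)$, and of no earlier example showing that it is unbounded.

To state the results we need some notation. A graph is *$d$-degenerate* if each subgraph has a vertex of degree at most $d$. Such a graph is *$d$-orientable*, that is, it has an orientation with all outdegrees at most $d$. For a class $\mathcal G$, let $\sigma_n(\mathcal G)$ be the maximum of $\sigma$ over its members with at most $n$ vertices. Adding isolated vertices does not change $\sigma$. Logarithms are natural, and implied constants may depend on $d$ or on the class.

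Let $\theta_0\in(0,\pi/2)$ solve $\theta_0\tan\theta_0=1$, and put
$$\kappa:=\max_{0\le\theta\le\pi/2}\theta\cos\theta=\frac{\theta_0^2}{\sqrt{1+\theta_0^2}}=0.56109\ldots$$
For $d\ge2$ let
$$V_d:=\max_{0<q<1/2}q(1-q)\log^2\frac{(d-1)(1-q)}{q}.$$
In particular $\sqrt{V_2}=\max_y (y/\cosh y)=0.66274\ldots$. By a theorem of Reeb and Wolf ([13], Theorem 8), every positive probability vector $(q_i)$ with at most $d$ entries satisfies
$$\frac12\sum_{i,j}q_iq_j\log^2\frac{q_i}{q_j}\le V_d. \tag{1}$$

Our main results are the formula
$$\sigma_n(\text{planar graphs})=\left(8\kappa\sqrt{V_2}+o(1)\right)\frac{n^{1/4}}{\log n}, \tag{2}$$
and, for each fixed $d\ge2$,
$$\sigma_n(d\text{-degenerate graphs})=\left(4\kappa d^{3/4}\sqrt{2V_d}+o(1)\right)\frac{n^{1/4}}{\log n}. \tag{3}$$
Formula (3) holds for $d$-orientable graphs as well. The upper bounds are proved in Section 2 and the lower bounds in Section 3. Minor-closed classes are treated in Section 4.

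## 2 The upper bounds

In this section we build test vectors for $\lambda_G$ by modifying the Perron vector. Orientations of bounded outdegree are a known tool for estimating $\Lambda_G$, see [8].

Let $A$ be the adjacency matrix of $G$. For a positive vector $x$ and a complex vector $f$, put
$$\mathcal E(f):=\sum_{\{v,w\}\in E(G)}x_vx_w|f_v+f_w|^2,\qquad \|f\|^2:=\sum_vx_v^2|f_v|^2 .$$
The following lemma is standard. For regular graphs and constant $x$, the form $\mathcal E$ is a multiple of the one used by Desai and Rao [7].

**LEMMA 2.1.** *If $(\Lambda-\varepsilon)x\le Ax\le\Lambda x$ elementwise, then $\min_{f\neq0}\mathcal E(f)/\|f\|^2$ differs from $\sigma(G)$ by at most $\varepsilon$. The minimum is attained at a real vector.*

*Proof.* With $y_v:=x_vf_v$ we have $\mathcal E(f)=y^*Ay+\sum_v\frac{(Ax)_v}{x_v}|y_v|^2$, a form with a real symmetric matrix. So the minimum minus $\lambda_G$ lies in $[\Lambda-\varepsilon,\Lambda]$. By the Perron–Frobenius theorem, so does $\Lambda_G$. □

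Let $G$ be $d$-orientable, with at most $n$ vertices and at least one edge, and write $\Lambda:=\Lambda_G$. Passing to a component with largest eigenvalue $\Lambda$ does not decrease $\sigma$, so we assume that $G$ is connected. Let $x$ be its positive unit Perron vector, so that $\sum_v x_v\le\sqrt n$. Fix an orientation with outdegrees at most $d$, and define
$$p_v:=\frac1{\Lambda x_v}\sum_{w:\,v\to w}x_w,\qquad q_{vw}:=\frac{x_w}{\Lambda x_vp_v},\qquad c_{vw}:=\frac{x_vx_w}{\Lambda}=x_v^2p_vq_{vw},$$
the last two for arcs $v\to w$. If $v$ has out-neighbours, then $(q_{vw})_w$ is a probability vector. The eigenvalue equation gives $0\le p_v\le1$ and
$$\sum_{w:\,v\to w}c_{vw}=x_v^2p_v,\qquad \sum_{u:\,u\to v}c_{uv}=x_v^2(1-p_v),\qquad \sum_vx_v^2p_v=\frac12. \tag{4}$$
Summing over directed walks of length two, we also get
$$T_0:=\sum_vx_v^2p_v(1-p_v)=\frac1{\Lambda^2}\sum_{u\to v\to w}x_ux_w\le\frac{d^2\sqrt n}{\Lambda^2}. \tag{5}$$

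The next proposition already gives the correct order of magnitude.

**PROPOSITION 2.1.** *If $G$ is $d$-orientable, has at most $n$ vertices, and $\Lambda=\Lambda_G>1$, then*
$$\sigma(G)\le\frac{6d\Lambda}{\log^2\Lambda}\qquad\text{and}\qquad\sigma(G)\le\frac{8d^2\sqrt n}{\Lambda}.$$

*Proof.* First take $f_v:=\exp(i\pi\log x_v/\log\Lambda)$. On an arc $v\to w$ we have $x_w/x_v=\Lambda P$, where $P:=p_vq_{vw}\le1$. Hence $|f_v+f_w|\le\pi|\log P|/\log\Lambda$. As $\pi^2P\log^2P\le4\pi^2/e^2<6$, the arc contributes at most $6\Lambda x_v^2/\log^2\Lambda$ to $\mathcal E(f)$. Lemma 2.1 gives the first bound.

Next take $f_v:=1$ if $p_v\le1/2$, and $f_v:=-1$ otherwise. An arc $v\to w$ with $f_v=f_w$ has $p_v\le1/2$ or $p_w>1/2$. So by (4),
$$\mathcal E(f)\le4\Lambda\sum_vx_v^2\min\{p_v,1-p_v\}\le8\Lambda T_0,$$
and the second bound follows from (5). □

For the sharp constant we need a finer test vector. Given complex numbers $a_v$ of modulus one, let $b_v:=\sum_wq_{vw}a_w$, with $b_v:=a_v$ if $v$ has no out-neighbour. Put
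$$T_1:=\sum_{v\to w}c_{vw}|a_w-b_v|^2=\sum_vx_v^2p_v(1-|b_v|^2),$$
$$T_2:=\frac1{\Lambda^2}\sum_{u\to v\to w}x_ux_w|a_v+a_w|^2,\qquad T_3:=\sum_{v\to w}c_{vw}p_w|a_w-b_v|.$$

**LEMMA 2.2.** *For any choice of the numbers $a_v$,*
$$(1-4T_0-T_1)\frac{\sigma(G)}{\Lambda}\le T_1+T_2+4T_3+\frac{8d^3\sqrt n}{\Lambda^3}.$$

*Proof.* Let $f_v:=(1-p_v)a_v-p_vb_v$ and $g_v:=a_v+b_v$. Then
$$|f_v|^2\ge1-4p_v(1-p_v)-p_v(1-|b_v|^2),$$
so $\|f\|^2\ge1-4T_0-T_1$. On an arc $v\to w$,
$$f_v+f_w=(1-p_v)g_v+(a_w-b_v)-p_wg_w .$$
Expand $\mathcal E(f)/\Lambda=\sum c_{vw}|f_v+f_w|^2$ accordingly. The squares of the middle terms give $T_1$. By (4) and convexity, the squares of the outer terms give
$$\sum_vx_v^2p_v(1-p_v)|g_v|^2\le\sum_{v\to w}x_v^2p_v(1-p_v)q_{vw}|a_v+a_w|^2=T_2 .$$
The products of the first two terms cancel for each $v$, by the definition of $b_v$. The products of the last two contribute at most $4T_3$. The products of the outer two contribute at most
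$$8\sum_{v\to w}c_{vw}(1-p_v)p_w=\frac8{\Lambda^3}\sum_{u\to v\to w\to w'}x_ux_{w'}\le\frac{8d^3\sqrt n}{\Lambda^3}.$$
Now apply Lemma 2.1. □

**THEOREM 2.1.** *For fixed $d\ge2$, every $d$-orientable graph $G$ with at most $n$ vertices satisfies*
$$\sigma(G)\le\left(4\kappa\sqrt{2\gamma V_d}+o(1)\right)\frac{n^{1/4}}{\log n}, \tag{6}$$
*where $\gamma=d^{3/2}$.*

*Proof.* Write $L:=\log n$. It suffices to consider graphs with $\sigma(G)=\Omega(n^{1/4}/L)$ as $n\to\infty$. Since $\Lambda\ge\sigma(G)$, Proposition 2.1 then forces
$$\Lambda=\Theta(n^{1/4}L),\qquad \eta:=\sqrt n/\Lambda^2=\Theta(L^{-2}).$$
Choose $\theta\in(0,\pi/2)$ so that
$$64V_d\theta^2/L^2=2\gamma\eta\cos^2\theta=:\Phi .$$
Taking the geometric mean of the two expressions, we find
$$\Lambda\Phi/2\le4\kappa\sqrt{2\gamma V_d}\;n^{1/4}/L. \tag{7}$$
Let $h_v$ be the point of the interval $[4\log L,\ L/4-6\log L]$ nearest to $-\log x_v$, and set
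$$a_v:=\exp\big(i\tau(h_v-4\log L)\big),\qquad\tau:=\frac{2\theta}{L/4-10\log L}.$$
Thus $a_v=1$ if $x_v\ge L^{-4}$, and $a_v=e^{2i\theta}$ if $x_v\le n^{-1/4}L^6$. Define
$$S:=\{v:x_v\ge1/L\},\qquad Z:=\{v:x_v\le L/\sqrt n\},$$
and let $s$ and $z$ be the Euclidean norms of the restrictions of $x$ to $S$ and $Z$. Directly from the definitions and (4),
$$\sum_{v\in S}x_v^2p_v\le\frac{dL}\Lambda,\qquad\sum_{v\in Z}x_v^2(1-p_v)\le\frac{dL}\Lambda,\qquad\sum_{v\notin Z}x_v\le\frac{\sqrt n}L. \tag{8}$$

We begin with $T_1$. By (1), for every $v$,
$$1-|b_v|^2=\frac12\sum_{w,w'}q_{vw}q_{vw'}|a_w-a_{w'}|^2\le\tau^2V_d=(1+o(1))\Phi .$$
If $v\in Z$, then each out-neighbour $w$ has $x_w\le\Lambda x_v=O(n^{-1/4}L^2)$, so $a_w=b_v=e^{2i\theta}$. In particular, $Z$ is disjoint from the set $Y$ of vertices having an out-neighbour in $S$. If $v\in Y$, then $a_w\ne1$ implies $q_{vw}\le L^{-3}$, so $1-|b_v|^2=O(L^{-3})$. By (4) and (8),
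$$\sum_{v\in Y}x_v^2p_v\ge\sum_{w\in S}x_w^2(1-p_w)\ge s^2-o(1),\qquad\sum_{v\in Z}x_v^2p_v\ge z^2-o(1).$$
Therefore
$$T_1\le\Phi\left(\tfrac12-s^2-z^2\right)+o(L^{-2}). \tag{9}$$

Only arcs with $v\notin Z$ contribute to $T_3$, and $c_{vw}p_w\le dx_v/\Lambda^2$. So (8) gives
$$T_3=O(L^{-3}). \tag{10}$$

To estimate $T_2$, call a walk $u\to v\to w$ *principal* if $u\in Z$, $x_v\le n^{-1/4}L^2$ and $w\in S$. The sums of $x_ux_w$ over the walks violating these three conditions are at most
$$d^2\sqrt n/L,\qquad d\Lambda n^{1/4}/L^2,\qquad d^2\sqrt n/L,$$
respectively. So the other walks contribute $O(L^{-3})$ to $T_2$, whatever the numbers $a_v$ are. On a principal walk $|a_v+a_w|^2=4\cos^2\theta$. By the Cauchy–Schwarz inequality,
$$\sum_{\text{principal}}x_ux_w\le(z\sqrt n)\cdot d\cdot(s\sqrt d)=\gamma sz\sqrt n .$$
Hence
$$T_2\le2\Phi sz+O(L^{-3}). \tag{11}$$

As $2sz\le s^2+z^2$ and $T_0,T_1=o(1)$, Lemma 2.2 and (9)–(11) give $\sigma(G)/\Lambda\le\Phi/2+o(L^{-2})$. The theorem follows from (7). □

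In the plane, the common neighbours of two vertices of $S$ separate the graph, and this leads to a smaller constant.

**THEOREM 2.2.** *Every planar graph with at most $n$ vertices satisfies (6) with $d=2$ and $\gamma=2$.*

*Proof.* Gonçalves [9] proved that the edges of a planar graph can be partitioned into three forests, one of them of maximum degree at most 4. Deleting the edges of this forest changes each eigenvalue by at most 4, and leaves a 2-orientable graph. So we may assume that $G$ is a connected, 2-orientable plane graph.

Follow the preceding proof with $d=\gamma=2$. Only (11) needs a new argument. We modify the numbers $a_v$ so that it holds, while (9) and (10) are preserved.

Let $B:=\{v:x_v>n^{-1/4}L^6\}$. Let $D$ be the set of vertices $v$ with $x_v\le n^{-1/4}L^2$ that have two out-neighbours in $S$. For each pair in $S$, the vertices of $D$ with this pair of out-neighbours, if there are any, form with the pair a plane subgraph $K_{2,j}$. Mark those faces of this subgraph which contain a vertex of $B$. Let $X$ consist of the vertices of $D$ on the boundaries of the marked faces, for all pairs.

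Each such boundary has at most two vertices of $D$. Since $|S|\le L^2$ and $|B|\le\sqrt nL^{-12}$, we get $|X|\le\sqrt nL^{-8}$, and so
$$\sum_{v\in X}x_v^2\le L^{-4}. \tag{12}$$
Let $U$ be the union of the components of $G-S-X$ that avoid $B$. A path starting in $B\setminus S$ cannot leave a marked face without meeting $S\cup X$, so $D\setminus X\subseteq U$. Until now $a_v=e^{2i\theta}$ on $U$. Redefine $a_v:=-1$ on $U$, and update the $b_v$.

A vertex of outdegree at most one contributes nothing to $T_1$ or $T_3$. If $v$ has out-neighbours $w,w'$, then $|a_w-b_v|=q_{vw'}|a_w-a_{w'}|$. So the arcs leaving $v$ contribute at most $4x_v^2p_vq_{vw}q_{vw'}$ to each of $T_1,T_3$. These contributions change only if exactly one out-neighbour, say $w$, lies in $U$.

In that case $v$ or $w'$ lies in $S\cup X$. The sum of $x_v^2p_vq_{vw}q_{vw'}$ over these vertices is $O(L^{-4})$. Indeed, for $v\in S$ this follows from (8). For $v\in X$ or $w'\in X$ it follows from (4) and (12). For $w'\in S$ we have $q_{vw}\le n^{-1/4}L^7$. Thus (9) and (10) remain valid.

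Finally, consider the principal walks $u\to v\to w$. Those with $v\in U$ now have $a_v+a_w=0$. Those with $v\in X$ contribute at most $4\sum_{v\in X}x_v^2\le4L^{-4}$ to $T_2$. For the rest, $v\notin D$, so $v$ has only one out-neighbour in $S$. The sum of $x_ux_w$ over these walks is therefore at most $(z\sqrt n)\cdot2\cdot s$. This proves (11) with $\gamma=2$. □

## 3 The lower bounds

In this section we construct graphs attaining both bounds. They consist of layers of geometrically growing size, closed into odd cycles by joining the first layer to the last. The estimate will reduce to an inequality on an interval.

**LEMMA 3.1.** *Every continuous, piecewise linear function $F:[0,1]\to\mathbb R$ satisfies*
$$J(F):=\int_0^1F'^2+(1+\theta_0^2)(F(0)+F(1))^2\ge4\theta_0^2\left(\int_0^1F^2+\frac{F(0)^2+F(1)^2}2\right).$$

*Proof.* Let $I(F):=\int_0^1(F'^2-4\theta_0^2F^2)$. Let $F_*$ be the linear combination of $\cos(\theta_0(2y-1))$ and $\sin(\theta_0(2y-1))$ that agrees with $F$ at $y=0,1$. Integration by parts gives $I(F)=I(F_*)+I(F-F_*)$. The last term is nonnegative by Wirtinger's inequality, as $2\theta_0<\pi$. Moreover,
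$$I(F_*)=\big[F_*F_*'\big]_0^1=\theta_0\cot\theta_0\,(F(1)-F(0))^2-\theta_0\tan\theta_0\,(F(0)+F(1))^2 .$$
Thus $I(F)\ge\theta_0^2(F(1)-F(0))^2-(F(0)+F(1))^2$, which rearranges to the statement. □

Fix $d\ge2$, $t,\ell\in\{1,d\}$ and $r_*>d-1$. We define a graph $G=G(k,r)$, together with positive vertex weights $x_v$. Asymptotic notation refers to $k\to\infty$ and $r\to r_*$. Put
$$q:=\frac{d-1}{r+d-1},\qquad\beta:=q(1-q),\qquad\gamma:=\ell\sqrt t .$$

*Hubs.* Take sets $H_0,\dots,H_k$, where $H_j$ has $N_j$ vertices, numbered $1,\dots,N_j$, each of weight $\xi_j$:
$$N_0:=t,\qquad N_j:=\lceil r^{2j}\rceil\ \ (0<j<k),\qquad N_k:=\ell\left\lceil\frac{kr^{2k}}{2\ell}\right\rceil,$$
$$\xi_0:=\sqrt{k/(2t)},\qquad\xi_j:=r^{-j}\ \ (j\ge1).$$
The numbers $m_j:=N_j\xi_j^2$ satisfy
$$m_0=k/2,\qquad m_k=k/2+o(1),\qquad1\le m_j\le1+r^{-2j}\ \ (0<j<k). \tag{13}$$
Join every vertex of $H_0$ to every vertex of $H_k$. In this section $\Lambda$ denotes the number defined by
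$$\Lambda:=\frac{kW}{(1+\theta_0^2)\beta},\qquad W:=N_0N_k\xi_0\xi_k\sim\sqrt t\,(k/2)^{3/2}r^k. \tag{14}$$

*Connectors.* For $1\le j\le k$ take a set $M_j$ of vertices of weight $y_j:=(\xi_{j-1}+(d-1)\xi_j)/\Lambda$. Its size is the largest multiple of $N_{j-1}N_j$ for which $\nu_j:=|M_j|y_j^2\le1$. By (13) and (14),
$$1-\nu_j\le N_{j-1}N_jy_j^2=O(kr^{2k}/\Lambda^2)=O(k^{-4}).$$
Join the $i$-th vertex of $M_j$ to the $d-1$ cyclically consecutive hubs of $H_j$ starting with number $\lceil iN_j/|M_j|\rceil$. Join it also to one hub of $H_{j-1}$: number $\lceil iN_{j-1}/|M_j|\rceil$ if $j\ge2$, and the one congruent to $i$ modulo $t$ if $j=1$. All these bipartite graphs are biregular.

Put $q_j:=(d-1)\xi_j/(\Lambda y_j)$. Then $q_1=\Theta(k^{-1/2})$, and $q_j=q$ for $j\ge2$. At this stage, a hub $v\in H_j$ with $0<j<k$ satisfies
$$\frac{(Ax)_v}{\Lambda x_v}=\frac{\nu_jq_j+\nu_{j+1}(1-q_{j+1})}{m_j}\le1 .$$
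For $j=0,k$ this ratio is at most $(1+W/\Lambda)/m_j=O(1/k)$.

*Fillers.* To each hub of $H_j$, $j<k$, attach pendant vertices of weight $\xi_j/\Lambda$. Split $H_k$ into blocks of $\ell$ consecutive hubs, and give each block new common neighbours of weight $\ell\xi_k/\Lambda$. In each case add as many vertices as possible while keeping the above ratio at most 1.

One filler raises the ratio by $1/\Lambda^2$ or $\ell/\Lambda^2$. At connectors and fillers the ratio is exactly 1. So in the finished graph
$$(\Lambda-d/\Lambda)x\le Ax\le\Lambda x. \tag{15}$$
There are $(1+o(1))N_k\Lambda^2/\ell^2$ fillers at $H_k$, and $O(r^{2k}\Lambda^2)$ other vertices. Hence the order $n$ of $G$ satisfies
$$n\sim\frac{kr^{2k}\Lambda^2}{2\ell^2}\sim Ck^6r^{4k}, \tag{16}$$
where $C>0$ depends only on $d,t,\ell,r_*$.

**PROPOSITION 3.1.** *The graph $G=G(k,r)$ satisfies*
$$\sigma(G)\ge\left(4\kappa\sqrt{2\gamma\beta}\,\log r-o(1)\right)\frac{n^{1/4}}{\log n}.$$

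*Proof.* Let $f$ be a real vector, let $H$ be the set of all hubs, and let $Q:=\sum_{v\in H}x_v^2f_v^2$. For $v\notin H$, the numbers $\pi_{vw}:=x_w/(\Lambda x_v)$ form a probability vector on the neighbours of $v$, all of which are hubs. With $b_v:=\sum_w\pi_{vw}f_w$, the edges at $v$ contribute
$$x_v^2\Big((f_v+b_v)^2+\frac12\sum_{w,w'}\pi_{vw}\pi_{vw'}(f_w-f_{w'})^2\Big) \tag{17}$$
to $\mathcal E(f)/\Lambda$. By convexity and (15), $\sum_{v\notin H}x_v^2b_v^2\le Q$. So the triangle inequality gives
$$\|f\|^2\le Q+\left(\sqrt Q+\sqrt{\mathcal E(f)/\Lambda}\right)^2. \tag{18}$$

To bound $Q$, choose a uniformly random vertex of $M_j$, and take its neighbour in $H_{j-1}$ together with a uniformly random neighbour in $H_j$. This gives a distribution on $H_{j-1}\times H_j$ with uniform marginals. For $j=1$ it is the product distribution, since $t$ divides $|M_1|/N_1$.

Let $v_0,\dots,v_k$ be the Markov chain whose consecutive pairs have these distributions. Then $(v_0,v_k)$ is uniform on $H_0\times H_k$. With $F_j:=f_{v_j}$ and $\rho_j:=1/(\nu_jq_j(1-q_j))$, we obtain from (17) that
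$$\frac{\mathcal E(f)}\Lambda\ge\mathbf E\left[\sum_{j=1}^k\frac{(F_j-F_{j-1})^2}{\rho_j}+\frac W\Lambda(F_0+F_k)^2\right],\qquad Q=\mathbf E\sum_{j=0}^km_jF_j^2. \tag{19}$$

Here $\rho_1=O(\sqrt k)$, and $\rho_j=(1+O(k^{-4}))/\beta$ for $j\ge2$. So $R:=\sum_j\rho_j\sim k/\beta$, and
$$s_j:=(\rho_1+\dots+\rho_j)/R=j/k+O(k^{-1/2}),\qquad s_0=0,\quad s_k=1.$$
Let $F$ be the linear interpolation of the values $F(s_j)=F_j$. The first sum in (19) equals $R^{-1}\int F'^2$. By (14), the expression in brackets is thus at least $(1-o(1))\beta J(F)/k$.

The functions with $J(F)\le1$ are uniformly bounded and satisfy $|F(y)-F(y')|\le|y-y'|^{1/2}$. By (13), the sums $k^{-1}\sum_jm_jF(s_j)^2$ therefore converge to $\int F^2+(F(0)^2+F(1)^2)/2$, uniformly over these functions. By homogeneity and Lemma 3.1,
$$\sum_jm_jF_j^2\le(1+o(1))\frac{k}{4\theta_0^2}J(F),$$
uniformly in $F$. Taking expectations and using (19), and then (18), we get
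$$Q\le(1+o(1))\frac{k^2}{4\theta_0^2\beta}\cdot\frac{\mathcal E(f)}\Lambda,\qquad\|f\|^2\le(1+o(1))\frac{k^2}{2\theta_0^2\beta}\cdot\frac{\mathcal E(f)}\Lambda .$$
Lemma 2.1 and (15) now yield $\sigma(G)\ge(2-o(1))\theta_0^2\beta\Lambda/k^2$. By (14) and (16),
$$\Lambda^2\sim\frac{k^2\gamma\sqrt n}{2(1+\theta_0^2)\beta},\qquad k\sim\frac{\log n}{4\log r}.$$
Substituting these gives the statement. □

**THEOREM 3.1.** *Formula (2) holds, and formula (3) holds for each fixed $d\ge2$. For the graphs of treewidth at most two, $\sigma_n=\Theta(n^{1/4}/\log n)$.*

*Proof.* The upper bounds follow from Theorems 2.1 and 2.2. For the lower bounds, fix $0<\varepsilon<1$. Given a large $n$, let $k:=\lfloor\log n/(4\log r_*)\rfloor$ and define $r$ by $Ck^6r^{4k}=(1-\varepsilon)n$. Then $r\to r_*$, and by (16) the graph $G(k,r)$ has $(1-\varepsilon+o(1))n$ vertices. We apply Proposition 3.1 and let $\varepsilon\to0$.

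For (2) and (3), take $r_*=(d-1)(1-q_*)/q_*$, where $q_*$ attains the maximum defining $V_d$. Then $\beta\log^2r\to V_d$.

For (3), let $t=\ell=d$, so that $\gamma=d^{3/2}$. Connectors and fillers have degree at most $d$. Deleting them leaves $K_{d,N_k}$ and isolated vertices, so the graph is $d$-degenerate.

For (2), let $d=\ell=2$ and $t=1$, so that $\gamma=2$. Place $H_0,M_1,H_1,\dots,M_k,H_k$ on horizontal lines from top to bottom, each in its numbered order. The edges between consecutive lines do not cross, since the joining rules are monotone. The single vertex of $H_0$ is joined to $H_k$ around the drawing, from below. The fillers of a block are drawn close to the segment between its two hubs, and the other fillers are pendant. So the graph is planar.

For the last statement, let $d=2$, $t=\ell=1$, and keep $r=2$ fixed. Now $N_{j-1}$ divides $N_j$, so each hub of $H_j$ shares connectors with exactly one hub of $H_{j-1}$. The graph thus arises from a forest with one extra vertex by replacing some edges with parallel paths of length two and adding pendant vertices. It has treewidth at most two. By (16), the orders for consecutive $k$ have bounded ratio, so Proposition 3.1 gives the lower bound for all large $n$. □

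These graphs have $\Lambda_G=\Theta(n^{1/4}\log n)$. Hence they attain both inequalities of Proposition 2.1 up to constant factors. In contrast, that proposition shows that $\sigma$ is bounded on planar graphs with $\Lambda_G=\Omega(\sqrt n)$, such as those maximizing $\Lambda_G$ or $\Lambda_G-\lambda_G$.

## 4 Variants

In this section we consider an arbitrary proper minor-closed class. Let $\Gamma_m$ be obtained from $m$ disjoint stars $K_{1,m}$ by adding a vertex adjacent to all the others. Let $\mathcal S$ be the class of all subgraphs of the graphs $\Gamma_m$. These are the graphs that become star forests after deleting at most one vertex, so $\mathcal S$ is minor-closed.

**PROPOSITION 4.1.** *We have $(1-o(1))n^{1/6}\le\sigma_n(\mathcal S)\le8n^{1/6}$.*

*Proof.* Take a star with centre $0$ and leaves $1,\dots,m$. For each $i\ge1$, add $m$ common neighbours of $0$ and $i$, and $m^2-m$ pendant vertices at $i$. This graph belongs to $\mathcal S$ and has $m^3+m+1$ vertices. For $\mu\ne0$, eliminating the added vertices from $Ay=\mu y$ leaves
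$$(\mu^2-m^2)y_0=(\mu+m)\sum_{i=1}^my_i,\qquad(\mu^2-m^2)y_i=(\mu+m)y_0 .$$
So $\mu\neq 0$ is an eigenvalue exactly when $\mu=-m$ or $\mu-m$ is an eigenvalue of $K_{1,m}$. The extreme eigenvalues are $m+\sqrt m$ and $-m$. Thus $\sigma=\sqrt m$, which proves the lower bound.

For the upper bound, we may take $G\in\mathcal S$ connected with $\Lambda_G>1$. Let $x$ be its unit Perron vector, and let $G-u$ be a star forest. For a star with centre $c$, let $\omega_c$ be the sum of $x_v$ over those of its leaves that are adjacent to $u$. Put $f_u=1$, and sign each star in one of two ways:

- Give $c$ the sign $+1$ and its leaves the sign $-1$. This contributes at most $4x_cx_u$ to $\mathcal E(f)$.
- Give the sign $-1$ to $c$ and to the leaves adjacent to $u$, and $+1$ to the other leaves. This contributes $4x_c\omega_c$.

Choosing the cheaper way for each star, we get
$$\sigma(G)\le4\sum_cx_c\sqrt{x_u\omega_c}\le4\Big(x_u\sum_c\omega_c\Big)^{1/2}\le4\sqrt{\Lambda_G}.$$
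As $G$ is 2-degenerate, Proposition 2.1 also gives $\sigma(G)\le32\sqrt n/\Lambda_G$. Hence $\sigma(G)^3\le512\sqrt n$. □

**THEOREM 4.1.** *Let $\mathcal G$ be a proper minor-closed class. If some $\Gamma_m$ is not in $\mathcal G$, then $\sigma$ is bounded on $\mathcal G$. Otherwise*
$$(1-o(1))n^{1/6}\le\sigma_n(\mathcal G)=O(n^{1/4}/\log n).$$
*The lower order is attained by $\mathcal S$, and the upper order whenever $\mathcal G$ contains all graphs of treewidth at most two.*

*Proof.* Ossona de Mendez, Oum and Wood ([12], Theorem 6.9) proved that for every $m$ there is a $\delta$ with the following property: the vertices of any graph without a $\Gamma_m$ minor can be split into two sets, each inducing maximum degree at most $\delta$. Taking $f=\pm1$ on the two sets and using $4x_vx_w\le2(x_v^2+x_w^2)$, Lemma 2.1 gives $\sigma\le2\delta$. (Compare Bilu's extension of Hoffman's bound [2].)

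If $\mathcal G$ contains every $\Gamma_m$, then it contains $\mathcal S$, and Proposition 4.1 applies. By Mader's theorem [11], the graphs in $\mathcal G$ are $d$-degenerate for some fixed $d$, so Theorem 2.1 gives the upper bound. The last sentence follows from Proposition 4.1 and Theorem 3.1. □

For example, outerplanar graphs admit such a splitting with $\delta=2$ (see [5]), so they satisfy $\sigma\le4$.

We leave open which orders of growth between $n^{1/6}$ and $n^{1/4}/\log n$ occur for minor-closed classes.

## 5 Conclusion

We determined asymptotically the largest sum of the two extreme eigenvalues for planar graphs, and for $d$-degenerate graphs with fixed $d\ge2$. This is the largest amount by which Ujvári's bound $\iota_2$ improves on $n-1$ in these classes. We also showed that the sum is bounded on a minor-closed class exactly when the class omits one of the graphs $\Gamma_m$.

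## References

[1] A. Abiad, V. Taranchuk and T. van Veluw, On the sum of the largest and smallest eigenvalues of odd-cycle free graphs, *Electron. J. Combin.* 33(2) (2026), P2.31.

[2] Y. Bilu, Tales of Hoffman, arXiv:math/0407107.

[3] S. Brandt, The local density of triangle-free graphs, *Discrete Math.* 183 (1998), 17–25.

[4] D. Cai, Z. Chen and X.-D. Zhang, The sum of the largest and smallest adjacency eigenvalues of triangle-free graphs, arXiv:2612.23976.

[5] L. J. Cowen, R. H. Cowen and D. R. Woodall, Defective colorings of graphs in surfaces: partitions into subgraphs of bounded valency, *J. Graph Theory* 10 (1986), 187–195.

[6] P. Csikvári, Note on the sum of the smallest and largest eigenvalues of a triangle-free graph, *Linear Algebra Appl.* 650 (2022), 92–97.

[7] M. Desai and V. Rao, A characterization of the smallest eigenvalue of a graph, *J. Graph Theory* 18 (1994), 181–194.

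[8] Z. Dvořák and B. Mohar, Spectral radius of finite and infinite planar graphs and of graphs of bounded genus, arXiv:0907.1591.

[9] D. Gonçalves, Covering planar graphs with forests, one having bounded maximum degree, *J. Combin. Theory Ser. B* 99 (2009), 314–322.

[10] Z. Li, W. Linz, L. Lu and Z. Wang, On the maximum spread of planar and outerplanar graphs, arXiv:2209.13776.

[11] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, *Math. Ann.* 174 (1967), 265–268.

[12] P. Ossona de Mendez, S. Oum and D. R. Wood, Defective colouring of graphs excluding a subgraph or minor, arXiv:1611.09060.

[13] D. Reeb and M. M. Wolf, Tight bound on relative entropy by entropy difference, arXiv:1304.0036.

[14] M. Tait and J. Tobin, Three conjectures in extremal spectral graph theory, *J. Combin. Theory Ser. B* 126 (2017), 137–161.

[15] M. Ujvári, Four new upper bounds for the stability number of a graph.

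[16] F. Yip, On the sum of the largest and smallest eigenvalues of graphs with high odd girth, arXiv:2509.06611.
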